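\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cS}{\curl_\Gamma}
\newcommand{\dS}{\dv_\Gamma}
\newcommand{\gS}{\nabla_\Gamma}
\newcommand{\Hc}{H(\curl;\Omega)}
\newcommand{\Hz}{H_0(\curl;\Omega)}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|_\beta}

\begin{document}

\title[Sharp rates for eddy current boundary control]{Sharp Convergence Rates for Boundary Control of Time-Harmonic Eddy Current Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

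\begin{abstract}
We determine the order of convergence of the N\'ed\'elec scheme of Antil and D\'iaz for tangential boundary control of the eddy current equations. The domain is any Lipschitz polyhedron, the coefficients are Lipschitz tensors, and both the control and its surface curl are penalized in $L^2$. For targets in $H^s$, $0\le s\le\frac12$, the worst-case control error on quasi-uniform meshes has the exact order $\min\{s+\frac12,2\pi/\Theta\}$, where $\Theta$ is the largest sum of face angles at a vertex. A factor $|\log h|^{1/2}$ appears precisely when the two exponents coincide and are less than one. Grading toward the vertices restores the order $s+\frac12$, which no control space of comparable dimension improves. For bounded measurable coefficients we prove quasi-optimality and strong convergence, uniformly as the penalty on the control itself tends to zero, in a norm adapted to that limit.
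\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Finite element error analysis for the optimal control of Maxwell's equations has mostly dealt with controls that act in the volume or through a coefficient, see for instance \cite{FLV,HY}. Antil and D\'iaz \cite{AD} introduced a time-harmonic problem in which the control is the tangential trace of the field and is regularized by its surface curl. They discretize it with N\'ed\'elec elements. Their main result \cite[Thm.~4.6]{AD} states that the discrete optimal controls are bounded and that a subsequence converges. It gives no rate, and we are not aware of a later rate for this problem.

Much more is known for Dirichlet control of the Laplace equation. We refer to \cite{AMPR,PV} for $L^2(\Gamma)$ regularization and to \cite{Wi} for energy regularization. The orders found there depend on the interior angles of the domain. We show that for the problem of \cite{AD} the dihedral angles play no role up to first order. What matters is the sum of the face angles at each vertex. This quantity is known to govern the Laplace--Beltrami operator on a polyhedral surface \cite{BCS,GO}. The task here is to show that the singularities of the state and of the adjoint do not lower the order of the control, and that the surface singularities do.

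\subsection{Problem Setup}
Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz polyhedron, of any topology, with boundary $\Gamma$ and outer normal $n$. Let $\mu,\kappa\in L^\infty(\Omega;\mathbb R^{3\times3})$ be symmetric and uniformly positive definite, and let $\omega\in\mathbb R\setminus\{0\}$ and $\alpha,\beta>0$. Given a complex target $u_d\in L^2(\Omega)$, we minimize
\begin{equation}\label{eq:cost}
\mathcal J(u,z)=\tfrac12\|u-u_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|\cS z\|_{L^2(\Gamma)}^2+\tfrac\beta2\|z\|_{L^2(\Gamma)}^2
\end{equation}
over tangential fields $z$, subject to
\begin{equation}\label{eq:state}
\curl(\mu^{-1}\curl u)+\ii\omega\kappa u=0\ \text{ in }\Omega,\qquad u\times n=z\times n\ \text{ on }\Gamma .
\end{equation}
As in \cite{AD}, the source current has been absorbed into the target. For the rates we use the hypothesis made in \cite{AD} from Section~3.3 onward:
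\begin{equation}\tag{L}\label{L}
\mu,\kappa\in W^{1,\infty}(\Omega;\mathbb R^{3\times3}).
\end{equation}

Let $\Theta_v$ be the sum of the face angles at a vertex $v$ of $\Omega$. We call $v$ \emph{singular} if $\Theta_v>2\pi$, and we set
\[
\lambda:=\min\{2\pi/\Theta_v: v\text{ singular}\},\qquad \lambda:=\infty\ \text{ if no vertex is singular}.
\]
Throughout the paper $0\le s\le\frac12$, $t:=s+\frac12$, and
\begin{equation}\label{eq:eps}
\eps_s(h):=\begin{cases}h^{t}&\text{if }t<\lambda,\\ h^{t}|\log h|^{1/2}&\text{if }t=\lambda,\\ h^{\lambda}&\text{if }t>\lambda.\end{cases}
\end{equation}

Our main result is Theorem~\ref{thm:main}. Under \eqref{L}, the scheme of \cite{AD} satisfies
\[
\|z-z_h\|_{H(\cS;\Gamma)}\le C\,\eps_s(h)\,\|u_d\|_{H^s(\Omega)}
\]
on all shape-regular meshes. On every quasi-uniform family the worst-case error has a matching lower bound, including the logarithm. On meshes graded toward the singular vertices, $\eps_s(h)$ can be replaced by $h^t$. For lowest order controls on quasi-uniform meshes, the error is of exact order $h^{\min\{1,\lambda\}}$ for all targets outside a proper closed subspace of $H^{1/2}(\Omega)$. In that case smoother targets do not help in general.

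The optimization experiment in \cite{AD} uses $\beta=0$. Theorem~\ref{thm:beta} covers this case. Without \eqref{L}, it gives quasi-optimality and strong convergence uniformly in $\beta\in[0,1]$, in the natural $\beta$-dependent norm. Under \eqref{L} with scalar $\kappa$ it also gives a rate, for which we prove only an upper bound. Quasi-best approximation for other control problems, with attention to the Tikhonov parameter, is studied in \cite{GKVW}.

\medskip\noindent
{\bf Outline:} Section~\ref{s:not} collects the results we quote and proves regularity in the volume. Section~\ref{s:opt} treats the optimality condition and the regularity of the control. Section~\ref{s:disc} is about the discrete problem. Upper and lower approximation bounds are in sections~\ref{s:approx} and~\ref{s:lower}, the main theorem is in section~\ref{s:conv}, and the limit $\beta\to0$ is in section~\ref{s:beta}.

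\section{Notation and preliminary results}\label{s:not}

Spaces are complex, inner products are linear in the first argument, and we use the same symbols for scalar and vector spaces. We write $\|\cdot\|_r$ and $\|\cdot\|_{r,\Gamma}$ for the norms of $H^r(\Omega)$ and $H^r(\Gamma)$, and $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$ for the $L^2$ products. For $|r|\le1$ we take $\|g\|_{r,\Gamma}=\|\Lambda^rg\|_{0,\Gamma}$, where $\Lambda=(1-\Delta_\Gamma)^{1/2}$. Further, $\|v\|_{s,\curl}^2=\|v\|_s^2+\|\curl v\|_s^2$ and $\|v\|_{\curl}=\|v\|_{0,\curl}$.

The constants in $\lesssim$ and $\simeq$ may depend on $\Omega,\mu,\kappa,\omega,\alpha,\beta,s$, the polynomial degree and the constants of the mesh family. They never depend on $h$ or $u_d$, and in section~\ref{s:beta} they do not depend on $\beta$.

\medskip\noindent
{\bf Control space.} Let $L^2_t(\Gamma)$ be the space of square integrable tangential fields, and let
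\[
Z:=\{\xi\in L^2_t(\Gamma):\cS\xi\in L^2(\Gamma)\},\qquad\|\xi\|_Z^2:=\|\xi\|_{0,\Gamma}^2+\|\cS\xi\|_{0,\Gamma}^2 .
\]
The operators $\dS$ and $\cS$ are defined by duality with $H^1(\Gamma)$. In particular, the zero mean condition on $\cS\xi$ in \cite{AD} holds automatically.

\medskip\noindent
{\bf Quoted results.} We use three regularity results.
\begin{enumerate}[(R1)]
\item \cite[Thm.~4.6]{CM} There is a linear decomposition $v=A+\nabla q$ of $v\in\Hc$, independent of $s$, with $\|A\|_{1+s}\lesssim\|v\|_0+\|\curl v\|_s$ and $\|q\|_{1+s}\lesssim\|v\|_s$.
\item \cite{Co}, \cite[Thm.~3.47]{Mo} If $v$, $\curl v$ and $\dv v$ lie in $L^2(\Omega)$, and one of $v\times n$, $v\cdot n$ lies in $L^2(\Gamma)$, then $\|v\|_{1/2}$ is bounded by a multiple of the sum of these four norms.
\item \cite[\S18, \S23]{Da} The $L^2$-orthogonal projections onto $\nabla H^1_0(\Omega)$ and $\nabla H^1(\Omega)$ are bounded on $H^\sigma(\Omega)$ for some $\sigma>\frac12$. This is the shift theorem for the Dirichlet and Neumann Laplacians on a Lipschitz polyhedron. By interpolation they are bounded on $H^s(\Omega)$.
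\end{enumerate}

\subsection{Tangential traces and Green's identity}
Let $\gamma_Tv=n\times(v\times n)$, and let $W:=\gamma_T\Hc$ carry the quotient norm. By \cite{BC}, $W=H^{-1/2}_\perp(\cS;\Gamma)$ and
\[
\cS\gamma_Tv=\dS(v\times n)=n\cdot\curl v .
\]
Thus $Z$ embeds compactly in $W$, and $\gS:H^{1/2}(\Gamma)\to W$ is bounded. We also have
\begin{equation}\label{eq:trace}
\|q\|_{t,\Gamma}\lesssim\|q\|_{1+s},\qquad\|n\cdot\curl A\|_{t-1,\Gamma}\lesssim\|A\|_{1+s}.
\end{equation}
For $s=0$ these are the usual trace bounds. For $s=\frac12$ and smooth functions, apply the trace theorem $H^{3/2}(\mathbb R^3)\to H^1(\mathbb R^2)$ on the plane of each face. Density and interpolation give \eqref{eq:trace}.

Each $G\in\Hc$ defines a bounded conjugate linear functional on $W$ by
\[
\ell_G(\gamma_Tv):=(\curl G,v)-(G,\curl v).
\]
Every such functional $\ell\in W^*$ is of this form, with $\|G\|_{\curl}=\|\ell\|_{W^*}$. Indeed, if $\phi\in\Hc$ is the Riesz representative of $\ell\circ\gamma_T$, then $G=-\curl\phi$ satisfies $\curl G=\phi$. If $G=A+\nabla q$ as in (R1), Green's identity gives
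\begin{equation}\label{eq:green}
\ell_G(\xi)=-(A\times n,\xi)_\Gamma-(q,\cS\xi)_\Gamma\qquad\forall\xi\in Z .
\end{equation}

\subsection{Regularity of the state and adjoint equations}
The form
\[
a(u,v):=(\mu^{-1}\curl u,\curl v)+\ii\omega(\kappa u,v)
\]
satisfies $|a(v,v)|\gtrsim\|v\|_{\curl}^2$. Hence there are bounded operators $S:W\to\Hc$ and $T:L^2(\Omega)\to\Hz$ defined by
\[
\gamma_TS\xi=\xi,\qquad a(S\xi,v)=0,\qquad a(v,Tf)=(v,f)\qquad\forall v\in\Hz .
\]
For $w=Tf$ and $G=\mu^{-1}\curl w$ we have
\begin{equation}\label{eq:adj}
\curl G=f+\ii\omega\kappa w,\qquad(f,S\xi)=\ell_G(\xi)\quad\forall\xi\in W .
\end{equation}
The second identity follows from the first and $a(S\xi,w)=0$. It is the formula for $S^*$ in \cite{AD}.

We extend (R3) to variable coefficients by the usual freezing argument.

\begin{lemma}\label{lem:shift}
Assume \eqref{L}. Let $K\in\{\mu,\kappa\}$, let $V$ be $H^1_0(\Omega)$ or $H^1(\Omega)$, and let $g\in H^s(\Omega)$. If $p\in V$ and $(K\nabla p-g,\nabla\phi)=0$ for all $\phi\in V$, then $\|\nabla p\|_s\lesssim\|g\|_s$.
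\end{lemma}
\begin{proof}
For a constant matrix the claim follows from (R3) by a linear change of variables. Fix $x_0\in\overline\Omega$ and a cutoff $0\le\vartheta\le1$ equal to $1$ near $0$. Put
\[
K_\delta=K(x_0)+\vartheta((x-x_0)/\delta)\,(K-K(x_0)).
\]
Multiplication by $K_\delta-K(x_0)$ has norm $O(\delta)$ on $L^2$ and $O(1)$ on $H^1$, hence $O(\delta^{1/2})$ on $H^s$. For small $\delta$, a Neumann series proves the claim for $K_\delta$.

Normalize $p$ so that $\|p\|_1\lesssim\|g\|_0$. If $\chi$ is smooth and supported where $K_\delta=K$, then
\[
(K_\delta\nabla(\chi p),\nabla\phi)=(\chi g+pK\nabla\chi,\nabla\phi)+((g-K\nabla p)\cdot\nabla\chi,\phi)\qquad\forall\phi\in V.
\]
If $V=H^1(\Omega)$, this identity shows that the last term vanishes on constants. In both cases it therefore equals $(\nabla\psi,\nabla\phi)$ for some $\psi\in V$, and $\|\nabla\psi\|_{1/2}\lesssim\|g\|_0$ by (R2). So $\|\nabla(\chi p)\|_s\lesssim\|g\|_s$. A finite partition of unity finishes the proof.
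\end{proof}

\begin{lemma}\label{lem:vol}
Assume \eqref{L}. For $\xi\in Z$ and $f\in H^s(\Omega)$,
\[
\|S\xi\|_{1/2,\curl}\lesssim\|\xi\|_Z,\qquad\|Tf\|_{s,\curl}+\|\mu^{-1}\curl Tf\|_{s,\curl}\lesssim\|f\|_s .
\]
\end{lemma}
\begin{proof}
Let $v\in\Hc$ and $G=\mu^{-1}\curl v$ satisfy $\curl G\pm\ii\omega\kappa v=f$ and $\gamma_Tv=\xi$. Put $M=\|f\|_s+\|\xi\|_Z$, so that $\|v\|_{\curl}+\|G\|_{\curl}\lesssim M$. It suffices to show $\|v\|_s+\|G\|_{1/2}\lesssim M$.

Write $v=v_0+\nabla p$ with $p\in H^1_0(\Omega)$ and $\dv v_0=0$. By (R2), $\|v_0\|_{1/2}\lesssim M$. Lemma~\ref{lem:shift} applies to $p$ with $K=\kappa$ and $g=\pm(\ii\omega)^{-1}f-\kappa v_0$. This bounds $\|v\|_s$.

Write $G=G_0+\nabla p'$ with $G_0\perp\nabla H^1(\Omega)$. Let $g_1$ be the projection of $\curl v$ onto $\nabla H^1(\Omega)$. It has zero curl, zero divergence, and normal trace $\cS\xi$. By (R2), $\|G_0\|_{1/2}+\|g_1\|_{1/2}\lesssim M$. Now apply Lemma~\ref{lem:shift} to $p'$, with $K=\mu$, $g=g_1-\mu G_0$ and exponent $\frac12$.
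\end{proof}

\section{Optimality conditions and regularity of the control}\label{s:opt}

\subsection{The optimality condition as a surface equation}
Define
\[
b(y,\xi):=\alpha(\cS y,\cS\xi)_\Gamma+\beta(y,\xi)_\Gamma,\qquad c(y,\xi):=b(y,\xi)+(Sy,S\xi).
\]
Both are inner products equivalent to that of $Z$. The optimal control $z\in Z$, with state $u=Sz$, is the unique solution of
\begin{equation}\label{eq:opt}
c(z,\xi)=(u_d,S\xi),\quad\text{that is,}\quad b(z,\xi)=(u_d-u,S\xi)\qquad\forall\xi\in Z .
\end{equation}
It depends linearly on $u_d$, and $\|z\|_Z\lesssim\|u_d\|_0$. Let $X^s\subset Z$ be the space with norm
\[
\|y\|_{X^s}:=\|y\|_Z+\|\cS y\|_{t,\Gamma}+\|\dS y\|_{t-1,\Gamma}.
\]

\begin{lemma}\label{lem:surf}
Let $y\in Z$ satisfy $b(y,\xi)=\ell_G(\xi)$ for all $\xi\in Z$. Then
\begin{equation}\label{eq:div}
\beta\dS y=-n\cdot\curl G,
\end{equation}
and, with a constant independent of $\beta$,
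\[
\|\cS y\|_{t,\Gamma}+\beta\|\dS y\|_{t-1,\Gamma}\lesssim\|G\|_{s,\curl}+\beta\|y\|_{0,\Gamma}.
\]
In particular, under \eqref{L} the optimal control satisfies $\|z\|_{X^s}\lesssim\|u_d\|_s$.
\end{lemma}
\begin{proof}
By \eqref{eq:green},
\[
(\beta y+A\times n,\xi)_\Gamma+(\alpha\cS y+q,\cS\xi)_\Gamma=0\qquad\forall\xi\in Z .
\]
Testing with surface gradients gives \eqref{eq:div}. The Hilbert adjoint of $\cS$ with domain $Z$ is the rotated gradient with domain $H^1(\Gamma)$. Hence $\alpha\cS y+q\in H^1(\Gamma)$, and its gradient has norm $\|\beta y+A\times n\|_{0,\Gamma}$. Since $\cS y$ has zero mean on each component of $\Gamma$, the estimate follows from (R1) and \eqref{eq:trace}. For the last claim, use \eqref{eq:opt}, \eqref{eq:adj} with $f=u_d-u$, and Lemma~\ref{lem:vol}.
\end{proof}

Conversely, the surface divergence of the optimal control can be prescribed. All our lower bounds rest on this fact.

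\begin{lemma}\label{lem:target}
Assume \eqref{L}. There is a linear map $B\mapsto u_d$, defined on vector fields $B\in C^\infty(\overline\Omega)$, such that the optimal control for $u_d$ satisfies $\dS z=n\cdot\curl B$, and
\[
\|u_d\|_s\lesssim\|\curl B\|_s+\|B\|_0,\qquad\|z\|_Z\lesssim\|\curl B\|_{L^{3/2}(\Omega)}+\|B\|_0 .
\]
\end{lemma}
\begin{proof}
The range of $\curl$ on $\Hz$ is closed. So there is a unique $w\in\Hz$, orthogonal to the curl-free fields of $\Hz$, with
\[
(\mu^{-1}\curl w,\curl v)=-\beta(B,\curl v)\qquad\forall v\in\Hz .
\]
It is divergence free, so $\|w\|_{1/2}\lesssim\|B\|_0$ by (R2). Put $f=-\beta\curl B-\ii\omega\kappa w$. Then $Tf=w$, and $G=\mu^{-1}\curl w$ satisfies $\curl G=-\beta\curl B$.

Define $z\in Z$ by $b(z,\xi)=(f,S\xi)$ for all $\xi\in Z$, and set $u_d=f+Sz$. Then \eqref{eq:opt} holds, and \eqref{eq:div} gives $\dS z=n\cdot\curl B$. Since $S$ maps $Z$ boundedly into $H^{1/2}(\Omega)\subset L^3(\Omega)$, we have $\|Sz\|_{1/2}\lesssim\|z\|_Z\lesssim\|f\|_{L^{3/2}(\Omega)}$. Both estimates follow.
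\end{proof}

\subsection{Additional regularity on polyhedral surfaces}\label{s:cone}
Unfolding two adjacent faces shows that $\Gamma$ is locally isometric to the plane away from the vertices. In these charts $\dS$ and $\cS$ are the planar operators. Fix $R>0$ so that the balls of radius $R$ about the vertices are disjoint and $\Omega$ is a cone in each of them. Near a vertex $v$, the surface is a flat cone with polar coordinates $r=|x-v|$ and $\theta\in\mathbb R/\Theta_v\mathbb Z$.

Let $\chi=\chi(r)$ be a smooth real cutoff that equals $1$ for $r\le R/2$ and is supported in $r<R$. For a tangential field $y$ with polar components $y_r,y_\theta$, put
\[
U:=\chi\,(y_r-\ii y_\theta),\qquad\mathcal Dy:=\dS(\chi y)-\ii\cS(\chi y)=\partial_rU+r^{-1}U+\ii r^{-1}\partial_\theta U .
\]
Expand $U=\sum U_\nu(r)e^{\ii\nu\theta}$ and $\mathcal Dy=\sum D_\nu(r)e^{\ii\nu\theta}$ over $\nu\in(2\pi/\Theta_v)\mathbb Z$. Then
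\begin{equation}\label{eq:ode}
(r^{1-\nu}U_\nu)'=r^{1-\nu}D_\nu .
\end{equation}
Let $\mathcal I$ be the finite set of pairs $(v,\nu)$ with $\nu\in(2\pi/\Theta_v)\mathbb Z$ and $0<\nu<1$. Only singular vertices occur in $\mathcal I$, and $\nu\ge\lambda$. For $(v,\nu)\in\mathcal I$ set
\[
\psi_{v,\nu}=\nu^{-1}\chi r^{\nu}e^{\ii\nu\theta},\qquad\psi^*_{v,\nu}=\chi r^{-\nu}e^{\ii\nu\theta}\in L^2(\Gamma).
\]
Let $Y$ be the space of fields in $Z$ that are $H^1$ on each face, with the broken $H^1$ norm.

The next lemma is a first-order version of the classical corner expansion \cite{Ko}; compare \cite{BCS,GO}. We prove it because we need the bound on the coefficients.

\begin{lemma}\label{lem:cone}
Let $y\in Z$ be real, with $\dS y\in L^2(\Gamma)$. Then
\[
y=y_{\rm reg}+\sum_{\mathcal I}\gS\operatorname{Re}(c_{v,\nu}\psi_{v,\nu}),
\]
where
\[
\|y_{\rm reg}\|_Y\lesssim\|y\|_Z+\|\dS y\|_{0,\Gamma},\qquad|c_{v,\nu}|\lesssim\|y\|_Z+|(\dS y,\psi^*_{v,\nu})_\Gamma| .
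\]
\end{lemma}
\begin{proof}
Away from the vertices this is interior regularity for the planar div--curl system. Near a vertex, define
\[
V_\nu=r^{\nu-1}\!\int_0^r\tau^{1-\nu}D_\nu\,d\tau\quad(\nu<1),\qquad
V_\nu=-r^{\nu-1}\!\int_r^\infty\tau^{1-\nu}D_\nu\,d\tau\quad(\nu\ge1).
\]
In the norm of $L^2(r\,dr)$, Hardy's inequality gives $\|(1-\nu)V_\nu/r\|\le\|D_\nu\|$. Since $V_\nu$ solves \eqref{eq:ode}, we also get $\|V_\nu'\|\le2\|D_\nu\|$ and $U_\nu=V_\nu+c_\nu r^{\nu-1}$.

For $\nu\ge1$ we have $c_\nu=0$ because $U$ has bounded support. For $\nu\le0$ we have $c_\nu=0$ because $r^{\nu-1}\notin L^2(r\,dr)$ near $0$. For $0<\nu<1$, evaluating at $r=R$ gives
\[
c_{v,\nu}:=c_\nu=-\Theta_v^{-1}\int_\Gamma r^{-\nu}e^{-\ii\nu\theta}\,\mathcal Dy\,dS,
\]
which satisfies the stated bound.

For $r<R/2$, the term $c_\nu r^{\nu-1}e^{\ii\nu\theta}$ is the function $U$ of the field $\gS\operatorname{Re}(c_\nu\psi_{v,\nu})$. So $y_{\rm reg}$ corresponds there to $V=\sum V_\nu e^{\ii\nu\theta}$. Its local Cartesian components satisfy $y_1-\ii y_2=e^{-\ii\theta}V$. Therefore
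\[
\int_{r<R/2}|\nabla y_{\rm reg}|^2\,dS\le\Theta_v\sum_\nu\bigl(\|V_\nu'\|^2+\|(\nu-1)V_\nu/r\|^2\bigr)\le5\|\mathcal Dy\|_{0,\Gamma}^2 .\qedhere
\]
\end{proof}

\section{Discrete Problem}\label{s:disc}

Let $\{\mathcal T_h\}$ be a shape-regular family of conforming tetrahedral meshes of $\Omega$, with maximal diameter $h\le\frac12$. The boundary triangles $F$ have diameters $h_F$. We call the family \emph{graded} if, for some $0<\gamma<\lambda$,
\begin{equation}\label{eq:graded}
h_F\lesssim h\,(\dist(F,v)+h_F)^{1-\gamma}\qquad\text{for all $F$ and all singular $v$}.
\end{equation}
This is the classical radial grading \cite{BKP}. It requires only $O(h^{-2})$ boundary triangles and no refinement along edges.

Let $N_h^k\subset\Hc$ be the first-kind N\'ed\'elec space of degree $k$, where $k=0$ is the lowest order. Fix $0\le j\le k$ and put
\[
N_h=N_h^k,\qquad N_{h0}=N_h\cap\Hz,\qquad Z_h=\gamma_TN_h^j,\qquad Z_h^0=\gamma_TN_h^0\subset Z_h .
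\]
For $\xi\in Z_h$, let $S_h\xi\in N_h$ have trace $\xi$ and satisfy $a(S_h\xi,v_h)=0$ for all $v_h\in N_{h0}$. The scheme of \cite{AD} minimizes $\mathcal J(S_h\xi,\xi)$ over $Z_h$. Its solution $z_h$, with state $u_h=S_hz_h$, satisfies
\begin{equation}\label{eq:opth}
c_h(z_h,\xi):=b(z_h,\xi)+(S_hz_h,S_h\xi)=(u_d,S_h\xi)\qquad\forall\xi\in Z_h .
\end{equation}
Distances to $N_h$ and $N_{h0}$ are measured in $\Hc$. The $L^2$-bounded commuting projections of \cite{CW} and interpolation give
\begin{equation}\label{eq:volapp}
\dist(v,N_h)\lesssim h^s\|v\|_{s,\curl}.
\end{equation}

\subsection{Discrete boundary conditions and solution operator}
The following lemma is \cite[Thm.~2.3]{AGS}. We include a local proof to make clear that no assumption on the topology is needed. The comparison of neighboring polynomials is an idea of Veeser \cite{Ve}.

\begin{lemma}\label{lem:ext}
Every $\xi\in\gamma_TN_h$ is the trace of some $v_h\in N_h$ with $\|v_h\|_{\curl}\lesssim\|\xi\|_W$.
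\end{lemma}
\begin{proof}
By (R1), $\xi=\gamma_T(A+\nabla q)$ with $\|A\|_1+\|q\|_1\lesssim\|\xi\|_W$. Let $A_h\in N_h^0$ be the edge interpolant of the piecewise linear Scott--Zhang interpolant \cite{SZ} of $A$. With $e_F=\|A-A_h\|_{0,F}$, the standard local estimates give
\[
\|A_h\|_{\curl}^2+\sum_Fh_F^{-1}e_F^2\lesssim\|A\|_1^2 .
\]
The identity $\gS q=(\xi-\gamma_TA_h)-\gamma_T(A-A_h)$ shows that $q|_\Gamma\in H^1(\Gamma)$. It also shows that on $F$ the field $\gS q$ lies within $e_F$ of the local N\'ed\'elec space. On that space, the $L^2$ distances to $\nabla H^1(F)$ and to $\nabla\mathcal P_{k+1}(F)$ are seminorms with the same kernel. By scaling they are uniformly equivalent. Hence there is $p_F\in\mathcal P_{k+1}(F)$ with
\[
h_F^{-1}\|q-p_F\|_{0,F}+\|\gS(q-p_F)\|_{0,F}\lesssim e_F .
\]

Let $q_h$ be the Scott--Zhang interpolant of $q$ of degree $k+1$, with boundary nodal values taken from boundary triangles. By trace and inverse inequalities, $|p_F-p_{F'}|\lesssim e_F+e_{F'}$ on a common edge, and $|q_h-p_F|\lesssim e_F$ at a node whose value is taken from $F$. The triangles around a node are connected through edges, so
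\[
\|\gS(q-q_h)\|_{0,F}\lesssim\sum_{F'\cap F\ne\emptyset}e_{F'} .
\]
Thus $\xi'=\xi-\gamma_T(A_h+\nabla q_h)$ satisfies $\sum_Fh_F^{-1}\|\xi'\|_{0,F}^2\lesssim\|A\|_1^2$. By scaling, this sum controls the squared $\Hc$ norm of the extension of $\xi'$ with zero interior moments. Adding $A_h+\nabla q_h$ to that extension gives $v_h$.
\end{proof}

Lemma~\ref{lem:ext} lets us correct the trace of a best approximation. With C\'ea's lemma it gives, for $\xi\in W$, $\xi_h\in Z_h$ and $w\in\Hz$,
\begin{equation}\label{eq:cea}
\|S\xi-S_h\xi_h\|_{\curl}\lesssim\dist(S\xi,N_h)+\|\xi-\xi_h\|_W,\qquad\dist(w,N_{h0})\lesssim\dist(w,N_h).
\end{equation}
In particular $\|S_h\xi_h\|_{\curl}\lesssim\|\xi_h\|_W$.

Put $R_h:=S-S_h$ on $Z_h$. Since $R_h\xi\in\Hz$, we have $(R_h\xi,f)=a(R_h\xi,Tf-v_h)$ for all $v_h\in N_{h0}$. Hence
\begin{equation}\label{eq:dual}
|(R_h\xi,f)|\lesssim\|R_h\xi\|_{\curl}\,\dist(Tf,N_h).
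\end{equation}
Under \eqref{L}, Lemma~\ref{lem:vol} and \eqref{eq:volapp}--\eqref{eq:dual} yield
\begin{equation}\label{eq:R}
\|R_h\xi\|_{\curl}\lesssim h^{1/2}\|\xi\|_Z,\qquad|(R_h\xi,f)|\lesssim h^{t}\|\xi\|_Z\|f\|_s\qquad\forall\xi\in Z_h .
\end{equation}

\subsection{Approximation in the discrete control space}\label{s:approx}
Let $\Pi_h$ be the $L^2(\Gamma)$ projection onto piecewise constants. The edge interpolant $I_h:Y\to Z_h^0$ is well defined, because tangential components of fields in $Y$ agree across edges. We have the standard properties
\begin{equation}\label{eq:I}
\|y-I_hy\|_{0,\Gamma}\lesssim h\|y\|_Y,\qquad\cS I_hy=\Pi_h\cS y,\qquad\|g-\Pi_hg\|_{0,\Gamma}\lesssim h^t\|g\|_{t,\Gamma}.
\end{equation}

\begin{proposition}\label{prop:app}
For $y\in X^s$ we have $\dist_Z(y,Z_h^0)\lesssim\eps_s(h)\|y\|_{X^s}$. On graded families, $\eps_s(h)$ can be replaced by $h^t$.
\end{proposition}
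\begin{proof}
We may assume that $y$ is real and $\|y\|_{X^s}=1$. Put $d=\dS y$. For $0<\rho\le1$, let $Q_\rho$ be the spectral projection of $\Lambda$ for the interval $[1,1/\rho]$.

\emph{Step 1: the regular part.} The distribution $(1-Q_h)d$ annihilates locally constant functions. So we can solve $\Delta_\Gamma\phi=(1-Q_h)d$, and
\[
\|\gS\phi\|_Z\lesssim\|(1-Q_h)d\|_{-1,\Gamma}\le h^t .
\]
The field $y-\gS\phi$ has divergence $Q_hd$, with $\|Q_hd\|_{0,\Gamma}\le h^{t-1}$. Decompose it by Lemma~\ref{lem:cone}. Since $\cS y_{\rm reg}=\cS y$, \eqref{eq:I} gives $\|y_{\rm reg}-I_hy_{\rm reg}\|_Z\lesssim h^t$.

Now fix $(v,\nu)\in\mathcal I$ and write $\psi,\psi^*,c_\nu$ for the corresponding quantities. Let $\psi_h$ be the piecewise linear nodal interpolant of $\psi$. Then $\gS\psi_h\in Z_h^0$, and it remains to bound $|c_\nu|\,\|\gS(\psi-\psi_h)\|_{0,\Gamma}$.

\emph{Step 2: the singular function.} Each of the boundedly many triangles containing $v$ contributes $O(h_F^{2\nu})$ to $\|\gS(\psi-\psi_h)\|_{0,\Gamma}^2$. On every other triangle $h_F\lesssim r$, and the contribution is at most a multiple of $\int_Fh_F^2r^{2\nu-4}\,dS$. Therefore
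\[
\|\gS(\psi-\psi_h)\|_{0,\Gamma}^2\lesssim h^{2\nu}+\int_0^R\min\{h,r\}^2r^{2\nu-3}\,dr\lesssim h^{2\nu}.
\]
On a graded family we have $\gamma<\nu$, and the same computation gives
\[
\|\gS(\psi-\psi_h)\|_{0,\Gamma}^2\lesssim h^{2\nu/\gamma}+h^2\int_0^Rr^{2\nu-2\gamma-1}\,dr\lesssim h^2 .
\]
Since $|c_\nu|\lesssim h^{t-1}$, this proves the graded case.

\emph{Step 3: the coefficient.} Cut $\psi^*$ off smoothly at radius $\rho$. The inner part has $L^2$ norm $O(\rho^{1-\nu})$ and the outer part has $H^1$ norm $O(\rho^{-\nu})$. So $\|(1-Q_\rho)\psi^*\|_{0,\Gamma}\lesssim\rho^{1-\nu}$. Summing over dyadic spectral intervals, we get
\[
|c_\nu|^2\lesssim1+\|d\|_{t-1,\Gamma}^2\|Q_h\psi^*\|_{1-t,\Gamma}^2\lesssim\sum_{1\le2^l\le1/h}2^{2l(\nu-t)} .
\]
Thus $|c_\nu|h^\nu$ is $O(h^t)$ if $\nu>t$, is $O(h^t|\log h|^{1/2})$ if $\nu=t$, and is $O(h^\nu)$ if $\nu<t$. As $\nu\ge\lambda$, it is $O(\eps_s(h))$ in each case.
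\end{proof}

\subsection{Lower bounds}\label{s:lower}
We assume \eqref{L} in this subsection. For smooth functions $g_l$ with disjoint supports,
\begin{equation}\label{eq:disj}
\Bigl\|\sum_lg_l\Bigr\|_s^2\lesssim\sum_l\|g_l\|_s^2 .
\end{equation}
Indeed, for each pair of points in the Slobodeckij integral, at most two terms are nonzero.

The first lower bound holds for every linear control space.

\begin{proposition}\label{prop:width}
For every subspace $V\subset L^2_t(\Gamma)$ of dimension $N\ge1$, there is a target with $\|u_d\|_s=1$ whose optimal control satisfies $\dist_{L^2(\Gamma)}(z,V)\gtrsim N^{-t/2}$. The constant is independent of $V$ and $N$.
\end{proposition}
\begin{proof}
Choose $N+1$ disjoint balls of radius $\sigma\simeq N^{-1/2}$, with centers $x_l$ on one face, that meet no other face. Fix a smooth field $B_0$, supported in the unit ball, such that $n\cdot\curl B_0\not\equiv0$ on the plane through $0$ parallel to that face. For $a\in\mathbb C^{N+1}$, apply Lemma~\ref{lem:target} to
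\[
B=\sum_la_l\,\sigma B_0((x-x_l)/\sigma).
\]
By scaling and \eqref{eq:disj}, $\|u_d\|_s\lesssim\sigma^{3/2-s}|a|$. The function $d=\dS z=n\cdot\curl B$ satisfies
\[
\sigma^2|a|^2\simeq\|d\|_{0,\Gamma}^2=-(z,\gS d)_\Gamma\lesssim\|z\|_{0,\Gamma}|a| .
\]
Hence $\|z\|_{0,\Gamma}\gtrsim\sigma^2|a|\gtrsim\sigma^t\|u_d\|_s$. The map $a\mapsto z$ is linear, so some $a\ne0$ makes $z$ orthogonal to $V$. Normalizing $u_d$ finishes the proof.
\end{proof}

The second lower bound detects the vertex singularity.

\begin{proposition}\label{prop:vertex}
Let $\lambda<1$ and let the meshes be quasi-uniform.
\begin{enumerate}[\rm(a)]
\item For all $u_d$ outside a closed hyperplane of $H^{1/2}(\Omega)$,
\[
\liminf_{h\to0}h^{-\lambda}\dist_{L^2(\Gamma)}(z,Z_h)>0 .
\]
\item If $t=\lambda$, then for every small $h$ there is a target with $\|u_d\|_s=1$ and
\[
\dist_{L^2(\Gamma)}(z,Z_h)\gtrsim h^\lambda|\log h|^{1/2}.
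\]
\end{enumerate}
\end{proposition}
\begin{proof}
Place the origin at a vertex with $2\pi/\Theta_v=\lambda$. Use the notation of section~\ref{s:cone}, and put $\zeta=r^{-\lambda}e^{-\ii\lambda\theta}$.

\emph{Step 1: a functional that vanishes on $Z_h$.} The functions $1$ and $\tau^{1-\lambda+l}$, $0\le l\le k+1$, are linearly independent on $(\frac12,1)$. So there is a smooth $\eta$ with $\eta=0$ on $[0,\frac12]$, $\eta=1$ on $[1,\infty)$, and
\[
\int\eta'(\tau)\,\tau^{1-\lambda+l}\,d\tau=0,\qquad0\le l\le k+1 .
\]
Choose $\rho\simeq h$, $\rho<R/2$, so that $\Gamma\cap\{r<\rho\}$ is covered by the triangles containing the vertex. For $y\in Z$ with $\dS y\in L^2(\Gamma)$, define
\[
m(y)=\int_\Gamma\zeta\,\mathcal Dy\,dS,\qquad m_h(y)=\int_\Gamma\eta(r/\rho)\,\zeta\,\mathcal Dy\,dS .
\]
Integrating \eqref{eq:ode} with $\nu=\lambda$ by parts gives
\[
m_h(y)=-\rho^{-1}\int_\Gamma\eta'(r/\rho)\,\zeta\,(y_r-\ii y_\theta)\,dS .
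\]
Along each ray in $\{r<\rho\}$, the components of a field in $Z_h$ are polynomials in $r$ of degree at most $k+1$. So the last integral vanishes on $Z_h$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mh}
|m_h(y)|\lesssim h^{-\lambda}\dist_{L^2(\Gamma)}(y,Z_h).
\end{equation}

\emph{Step 2: targets that excite the singularity.} Take a ball inside the shell $R/4<|x|<R/2$ that is centered on a face and meets no other face. Since $\zeta$ is not constant there, some smooth field $B_0$ supported in this ball satisfies $\int_\Gamma\zeta\,n\cdot\curl B_0\,dS=1$. The fields
\[
B_l(x)=2^{l(1-\lambda)}B_0(2^lx),\qquad l\ge0,
\]
have disjoint supports. By scaling,
\[
\int_\Gamma\zeta\,n\cdot\curl B_l\,dS=1,\qquad\|\curl B_l\|_{L^{3/2}(\Omega)}+\|B_l\|_0\lesssim2^{-l\lambda},\qquad\|\curl B_l\|_s\lesssim2^{l(t-\lambda)}.
\]
Note also that $\|\mathcal Dy-\chi\dS y\|_{0,\Gamma}\lesssim\|y\|_Z$.

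\emph{Step 3: proof of} (a). By Lemma~\ref{lem:surf}, $u_d\mapsto m(z)$ is a bounded linear functional on $H^{1/2}(\Omega)$. For the target that Lemma~\ref{lem:target} assigns to $B_l$, its value is $1+O(2^{-l\lambda})$. So its kernel is a closed hyperplane. By dominated convergence $m_h(z)\to m(z)$, and \eqref{eq:mh} gives (a).

\emph{Step 4: proof of} (b). Let $L$ be the largest integer with $2^{-L}R/4\ge\rho$, so that $L\simeq|\log h|$ for small $h$. Apply Lemma~\ref{lem:target} to $B=\sum_{0\le l<L}B_l$. Then $\|z\|_Z\lesssim1$, and $\|u_d\|_s\lesssim L^{1/2}$ by \eqref{eq:disj}. On the support of $B$ we have $\eta(r/\rho)\chi=1$, so $m_h(z)=L+O(1)$. Now use \eqref{eq:mh} and normalize $u_d$.
\end{proof}

\subsection{Order of convergence of the fully discrete scheme}\label{s:conv}
Define the worst-case error
\[
E_s(h):=\sup\{\|z-z_h\|_Z:\ \|u_d\|_s\le1\}.
\]

\begin{theorem}\label{thm:main}
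Assume \eqref{L}. Let $\alpha,\beta>0$, $0\le j\le k$ and $0\le s\le\frac12$, and let $\eps_s$ be given by \eqref{eq:eps}.
\begin{enumerate}[\rm(a)]
\item On every shape-regular family, $E_s(h)\lesssim\eps_s(h)$.
\item On every quasi-uniform family, $E_s(h)\simeq\eps_s(h)$ for small $h$.
\item On every graded family, $E_s(h)\lesssim h^{t}$. If also $\dim Z_h\lesssim h^{-2}$, then
\[
E_s(h)\simeq h^t\simeq(\dim Z_h)^{-t/2},
\]
and no linear control space of the same dimension attains a better worst-case order.
\item Let the family be quasi-uniform, and suppose that $j=0$ or $\lambda<1$. There is a proper closed subspace of $H^{1/2}(\Omega)$, independent of the meshes, such that every $u_d\in H^{1/2}(\Omega)$ outside it satisfies
\[
0<\liminf_{h\to0}\frac{\|z-z_h\|_Z}{h^{\min\{1,\lambda\}}}\le\limsup_{h\to0}\frac{\|z-z_h\|_Z}{h^{\min\{1,\lambda\}}}<\infty .
\]
In particular this holds for some polynomial targets.
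\end{enumerate}
\end{theorem}
\begin{proof}
Let $\tilde z_h$ be the $c$-orthogonal projection of $z$ onto $Z_h$. Then $\|\tilde z_h\|_Z\lesssim\|u_d\|_0$, and $b(\tilde z_h,\xi)=(u_d-S\tilde z_h,S\xi)$ for $\xi\in Z_h$. With \eqref{eq:opth} this gives
\[
c_h(z_h-\tilde z_h,\xi)=-(u_d-S\tilde z_h,R_h\xi)+(R_h\tilde z_h,S\xi)-(R_h\tilde z_h,R_h\xi).
\]
By \eqref{eq:R} and Lemma~\ref{lem:vol}, the first term is bounded by $Ch^t\|u_d\|_s\|\xi\|_Z$. Since $\|S\xi\|_{1/2}\lesssim\|\xi\|_Z$, the other two are bounded by $Ch\|u_d\|_0\|\xi\|_Z$. Taking $\xi=z_h-\tilde z_h$, we obtain
\begin{equation}\label{eq:close}
\|z_h-\tilde z_h\|_Z\lesssim h^t\|u_d\|_s .
\end{equation}
Also $\|z-\tilde z_h\|_Z\lesssim\dist_Z(z,Z_h)$. Lemma~\ref{lem:surf} and Proposition~\ref{prop:app} now give all the upper bounds, where we take $s=\frac12$ for (d).

Proposition~\ref{prop:width} gives the rest of (c), and the lower bound in (b) for $t<\lambda$. Proposition~\ref{prop:vertex}(b) covers $t=\lambda$. Proposition~\ref{prop:vertex}(a) covers $t>\lambda$, and also (d) when $\lambda<1$.

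It remains to prove the lower bound in (d) when $\lambda=\infty$ and $j=0$. By Lemmas~\ref{lem:surf} and~\ref{lem:target}, the map $u_d\mapsto d=\dS z$ from $H^{1/2}(\Omega)$ to $L^2(\Gamma)$ is bounded and nonzero. Let $u_d$ lie outside its kernel. Put $\phi_h=\sum_Fb_F\Pi_hd$, where $b_F$ is the cubic bubble on $F$ with mean value one. Then $\|\gS\phi_h\|_{0,\Gamma}\lesssim h^{-1}\|d\|_{0,\Gamma}$, and
\[
(d,\phi_h)_\Gamma=\|\Pi_hd\|_{0,\Gamma}^2+(d-\Pi_hd,\phi_h)_\Gamma\longrightarrow\|d\|_{0,\Gamma}^2 .
\]
Fields in $Z_h^0$ are divergence free on each triangle. So $(d,\phi_h)_\Gamma=-(z-z_h,\gS\phi_h)_\Gamma$, and $\liminf h^{-1}\|z-z_h\|_{0,\Gamma}\gtrsim\|d\|_{0,\Gamma}>0$.

The last sentence of (d) holds because polynomials are dense in $H^{1/2}(\Omega)$.
\end{proof}

\begin{remark}\rm
Consider targets in $H^{1/2}(\Omega)$ and quasi-uniform meshes. On a convex polyhedron no vertex is singular, and the order is $1$. It is still $1$ on a regular icosahedron with one pentagonal cap reflected inward, although this domain has re-entrant edges. On an L-shaped prism the largest angle sum is $5\pi/2$, and the order is $4/5$. At the apex of a pyramid over a star-shaped polygon with many spikes, $\Theta_v$ can be arbitrarily large. So no positive order holds on all Lipschitz polyhedra, even for constant coefficients and polynomial targets.
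\end{remark}

We also obtain upper bounds for the state and for the optimal value. The latter is the quantity monitored in the experiments of \cite{AD}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}(a),
\[
\|u-u_h\|_{\curl}\lesssim h^{\min\{1/2,2\lambda\}}\|u_d\|_0,\qquad|\mathcal J(u,z)-\mathcal J(u_h,z_h)|\lesssim h^{\min\{t,2\lambda\}}\|u_d\|_s^2 .
\]
\end{corollary}
\begin{proof}
Let $e=z-\tilde z_h$. Choose $\ell\in W^*$ of norm one with $\ell(e)=\|e\|_W$, and solve $c(y,\cdot)=\ell$ in $Z$. Then $b(y,\cdot)=\ell-(Sy,S\,\cdot)$ has norm $O(1)$ in $W^*$. Lemma~\ref{lem:surf} gives $\|y\|_{X^0}\lesssim1$. By orthogonality and Proposition~\ref{prop:app},
\[
\|e\|_W=c(y,e)\lesssim\eps_0(h)\|e\|_Z\lesssim\eps_0(h)^2\|u_d\|_0 .
\]
Since $u-u_h=Se+S(\tilde z_h-z_h)+R_hz_h$, the first bound follows from \eqref{eq:close} and \eqref{eq:R}.

Next, $\mathcal J(S\tilde z_h,\tilde z_h)-\mathcal J(u,z)=\frac12c(e,e)\lesssim\eps_s(h)^2\|u_d\|_s^2$. The functionals $\mathcal J(S\xi,\xi)$ and $\mathcal J(S_h\xi,\xi)$ are minimized over $Z_h$ by $\tilde z_h$ and $z_h$, respectively. At each of these two points they differ by at most
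\[
|(S\xi-u_d,R_h\xi)|+\tfrac12\|R_h\xi\|_0^2\lesssim h^t\|u_d\|_s^2 .
\]
The same bound therefore holds for the difference of their minima.
\end{proof}

\subsection{Letting the lower order regularization vanish}\label{s:beta}
Now let $0\le\beta\le1$, with $\alpha>0$ fixed. All constants are independent of $\beta$, and \eqref{L} is not assumed unless stated. For $\beta=0$ we replace $Z$ in the continuous problem by
\[
\widehat Z:=\{\xi\in W:\cS\xi\in L^2(\Gamma)\},
\]
and we omit every term with a factor $\beta$. The discrete scheme is unchanged. Lemma~\ref{lem:surf}, apart from its last sentence, holds for $\beta=0$ and $y\in\widehat Z$ with the same proof. Put
\[
\tn\xi^2:=\|\xi\|_W^2+\|\cS\xi\|_{0,\Gamma}^2+\beta\|\xi\|_{0,\Gamma}^2 .
\]

\begin{lemma}\label{lem:coer}
We have $c(\xi,\xi)\simeq\tn\xi^2$ on the control space, and $c_h(\xi,\xi)\simeq\tn\xi^2$ on $Z_h$.
\end{lemma}
\begin{proof}
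The upper bounds follow from the boundedness of $S$ and $S_h$ in the norm of $W$.

For the lower bounds, let $v$ be $S\xi$ or $S_h\xi$, so that $\|v\|_{\curl}\lesssim\|\xi\|_W$. Choose $G=A+\nabla q$ with $\|G\|_{\curl}=1$ and $\ell_G(\xi)=\|\xi\|_W$. For $0<\delta<1$, let $\vartheta=\max\{0,1-\dist(\cdot,\Gamma)/\delta\}$. Since $(1-\vartheta)A\in H^1_0(\Omega)$,
\[
\|\xi\|_W=(\curl(\vartheta A),v)-(\vartheta A,\curl v)-(q,\cS\xi)_\Gamma .
\]
By H\"older's inequality and $H^1\subset L^6$, we have $\|\vartheta A\|_0\lesssim\delta^{1/3}$. Hence
\[
\|\xi\|_W\lesssim\delta^{-1}\|v\|_0+\delta^{1/3}\|\xi\|_W+\|\cS\xi\|_{0,\Gamma}.
\]
Fix $\delta$ small and absorb the middle term.
\end{proof}

Both optimization problems are therefore uniquely solvable for all $\beta\in[0,1]$. The error
\[
\mathcal E_\beta(h):=\tn{z-z_h}+\|u-u_h\|_{\curl}
\]
is a seminorm in $u_d$, and $\mathcal E_\beta(h)\lesssim\|u_d\|_0$. We write $z^\beta$ for $z$ when the parameter matters, and we set
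\[
\varrho_\beta(h):=h^{1/2}+\min\{\sqrt\beta,\eps_0(h)\}.
\]

\begin{lemma}\label{lem:unif}
Suppose that $z^0\in Z$, and put $M=\|u_d\|_0+\|z^0\|_Z$. Then
\[
\|z^\beta\|_Z\lesssim M,\qquad\inf_{\xi\in Z_h}\tn{z^\beta-\xi}\lesssim\varrho_\beta(h)M .
\]
\end{lemma}
\begin{proof}
For $\beta>0$, the difference $g=z^\beta-z^0$ satisfies
\[
(Sg,S\xi)+\alpha(\cS g,\cS\xi)_\Gamma+\beta(z^\beta,\xi)_\Gamma=0\qquad\forall\xi\in Z .
\]
Taking $\xi=g$ gives $\|g\|_Z\lesssim M$ and $\|Sg\|_0\le\sqrt\beta M$. Taking $\xi=\gS\phi$ then gives $\beta\|\dS z^\beta\|_{-1/2,\Gamma}\lesssim\sqrt\beta M$. For all $\beta\in[0,1]$, Lemma~\ref{lem:surf} with $s=0$ yields $\|\cS z^\beta\|_{1/2,\Gamma}\lesssim M$. Thus $\sqrt\beta\|z^\beta\|_{X^0}\lesssim M$.

Let $e$ be the error of the $Z$-orthogonal projection of $z^\beta$ onto $Z_h^0$. By Proposition~\ref{prop:app},
\[
\|e\|_Z\lesssim M,\qquad\sqrt\beta\|e\|_Z\lesssim\min\{\sqrt\beta,\eps_0(h)\}M .
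\]
Subtract from $e$ its $L^2$ projection onto $\gS H^1(\Gamma)$, and apply Lemma~\ref{lem:cone} to the real and imaginary parts of the rest. This gives $e=y+\gS\phi$ with $\|y\|_Y+\|\phi\|_{1,\Gamma}\lesssim\|e\|_Z$.

We have $\cS(y-I_hy)=(1-\Pi_h)\cS z^\beta$, so $\|y-I_hy\|_Z\lesssim h^{1/2}M$ by \eqref{eq:I}. The piecewise linear Scott--Zhang interpolant $\phi_h$ on $\Gamma$ satisfies $\|\phi-\phi_h\|_{r,\Gamma}\lesssim h^{1-r}\|e\|_Z$ for $r=\frac12,1$. Hence
\[
\tn{e-I_hy-\gS\phi_h}\lesssim h^{1/2}M+\sqrt\beta\|e\|_Z\lesssim\varrho_\beta(h)M .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:beta}
Let the meshes be shape regular, and let $w=T(u_d-u)$. The following hold with constants independent of $\beta\in[0,1]$.
\begin{enumerate}[\rm(a)]
\item $\mathcal E_\beta(h)\lesssim\inf_{\xi\in Z_h}\tn{z-\xi}+\dist(u,N_h)+\dist(w,N_h)$.
\item For every $u_d\in L^2(\Omega)$, $\sup_{0\le\beta\le1}\mathcal E_\beta(h)\to0$ as $h\to0$.
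\item If \eqref{L} holds and $\kappa$ is scalar, then $\mathcal E_\beta(h)\lesssim\varrho_\beta(h)^{2s}\|u_d\|_s$. In particular $\mathcal E_0(h)\lesssim h^s\|u_d\|_s$, whatever the value of $\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $\xi\in Z_h$ and $e=z_h-\xi$, equations \eqref{eq:opt} and \eqref{eq:opth} give
\[
c_h(e,e)=b(z-\xi,e)+(u-S_h\xi,S_he)-(u_d-u,R_he).
\]
Bound the left side below by Lemma~\ref{lem:coer}, and the right side above by \eqref{eq:cea} and \eqref{eq:dual}. We get
\[
\tn e\lesssim\tn{z-\xi}+\dist(u,N_h)+\dist(w,N_h).
\]
The triangle inequality and \eqref{eq:cea} prove (a).

(b) Suppose first that $z^0\in Z$. By Lemma~\ref{lem:unif}, the first term in (a) tends to zero uniformly in $\beta$. Moreover $\{z^\beta\}$ is bounded in $Z$, hence precompact in $W$. The corresponding fields $u$ and $w$ therefore lie in a compact subset of $\Hc$. On this set $\dist(\cdot,N_h)\to0$ uniformly, which proves (b) for such targets.

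Since $\mathcal E_\beta(h)\lesssim\|u_d\|_0$, it remains to see that these targets are dense in $L^2(\Omega)$. For any $u_d$, write $z^0=\gamma_T(A+\nabla q)$ by (R1). Choose $q_l\in C^\infty(\overline\Omega)$ with $q_l\to q$ in $H^1(\Omega)$, and put $g_l=\gamma_T\nabla(q_l-q)$. Then $\cS g_l=0$. So $z^0+g_l$ belongs to $Z$, and it is optimal at $\beta=0$ for the target $u_d+Sg_l$. These targets converge to $u_d$.

(c) By interpolation with $\mathcal E_\beta(h)\lesssim\|u_d\|_0$, it suffices to treat $s=\frac12$. We first show that $\|z^0\|_Z\lesssim\|u_d\|_{1/2}$.

Take $\beta=0$, and put $G=\mu^{-1}\curl w$ and $v=u-\ii\omega\kappa w$. Since $\kappa$ is a Lipschitz scalar, $v\in\Hc$ and $\gamma_Tv=z^0$. By \eqref{eq:adj} and \eqref{eq:div}, the field $u_d-v=\curl G$ has zero divergence and zero normal trace. So $v$ and $u_d$ have the same projection onto $\nabla H^1(\Omega)$. Applying (R3) to this projection and (R2) to the rest of $v$, we get $\|v\|_{1/2}\lesssim\|u_d\|_{1/2}$. By (R1), $v=A+\nabla q$ with $\|A\|_1+\|q\|_{3/2}\lesssim\|u_d\|_{1/2}$. The claim follows from \eqref{eq:trace}.

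Now Lemma~\ref{lem:unif} applies with $M\lesssim\|u_d\|_{1/2}$. It bounds the first term in (a), and it bounds $\|z^\beta\|_Z$ for all $\beta$. By Lemma~\ref{lem:vol} and \eqref{eq:volapp}, the other two terms in (a) are $O(h^{1/2}\|u_d\|_{1/2})$.
\end{proof}

\begin{remark}\rm
In \cite[Sec.~4.6]{AD} the problem with $\beta=0$ is posed on the $L^2$-orthogonal complement of $\ker\cS$ in $Z$, and Proposition~4.8 there states that $Z_h$ lies in this complement. This inclusion fails, because $Z_h$ contains the surface gradients of the nodal hat functions. By Theorem~\ref{thm:beta}, the scheme converges instead to the minimizer over $\widehat Z$. The two problems are different. For $u_d=S\gS\phi$ with $\phi\in H^{1/2}(\Gamma)\setminus H^1(\Gamma)$, the minimizer over $\widehat Z$ is $\gS\phi$, which does not belong to $L^2_t(\Gamma)$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AGS} M.~Ainsworth, J.~Guzm\'an, and F.-J.~Sayas. Discrete extension operators for mixed finite element spaces on locally refined meshes. \emph{Math. Comp.} 85 (2016). arXiv:1406.5534.
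\bibitem{AD} H.~Antil and H.~D\'iaz. Boundary control of time-harmonic eddy current equations. arXiv:2209.15129, 2022.
\bibitem{AMPR} T.~Apel, M.~Mateos, J.~Pfefferer, and A.~R\"osch. Error estimates for Dirichlet control problems in polygonal domains. arXiv:1704.08843.
\bibitem{BKP} I.~Babu\v ska, R.~B. Kellogg, and J.~Pitk\"aranta. Direct and inverse error estimates for finite elements with mesh refinements. \emph{Numer. Math.} 33 (1979), 447--471.
\bibitem{BC} A.~Buffa and P.~Ciarlet, Jr. On traces for functional spaces related to Maxwell's equations, I and II. \emph{Math. Methods Appl. Sci.} 24 (2001), 9--30 and 31--48.
\bibitem{BCS} A.~Buffa, M.~Costabel, and C.~Schwab. Boundary element methods for Maxwell's equations on non-smooth domains. \emph{Numer. Math.} 92 (2002), 679--710.
\bibitem{CW} S.~H. Christiansen and R.~Winther. Smoothed projections in finite element exterior calculus. \emph{Math. Comp.} 77 (2008), 813--829.
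\bibitem{Co} M.~Costabel. A remark on the regularity of solutions of Maxwell's equations on Lipschitz domains. \emph{Math. Methods Appl. Sci.} 12 (1990), 365--368.
\bibitem{CM} M.~Costabel and A.~McIntosh. On Bogovski\u{\i} and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains. \emph{Math. Z.} 265 (2010), 297--320.
\bibitem{Da} M.~Dauge. \emph{Elliptic Boundary Value Problems on Corner Domains}. Lecture Notes in Math. 1341, Springer, 1988.
\bibitem{FLV} F.~Fuica, F.~Lepe, and P.~Venegas. Error estimates for a bilinear optimal control problem of Maxwell's equations. arXiv:2405.05532.
\bibitem{GKVW} F.~Gaspoz, C.~Kreuzer, A.~Veeser, and W.~Wollner. Quasi-best approximation in optimization with PDE constraints. arXiv:1904.07049.
\bibitem{GO} T.~Goodwill and M.~O'Neil. An interface formulation of the Laplace--Beltrami problem on piecewise smooth surfaces. arXiv:2108.08959.
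\bibitem{HY} R.~H.~W. Hoppe and I.~Yousept. Adaptive edge element approximation of H(curl)-elliptic optimal control problems with control constraints. \emph{BIT} 55 (2015), 255--277.
\bibitem{Ko} V.~A. Kondrat'ev. Boundary value problems for elliptic equations in domains with conical or angular points. \emph{Trudy Moskov. Mat. Obshch.} 16 (1967), 209--292.
\bibitem{Mo} P.~Monk. \emph{Finite Element Methods for Maxwell's Equations}. Oxford University Press, 2003.
\bibitem{PV} J.~Pfefferer and B.~Vexler. Numerical analysis for Dirichlet optimal control problems on convex polyhedral domains. arXiv:2401.02399.
\bibitem{SZ} L.~R. Scott and S.~Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. \emph{Math. Comp.} 54 (1990), 483--493.
\bibitem{Ve} A.~Veeser. Approximating gradients with continuous piecewise polynomial functions. \emph{Found. Comput. Math.} 16 (2016), 723--750.
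\bibitem{Wi} M.~Winkler. Error estimates for variational normal derivatives and Dirichlet control problems with energy regularization. arXiv:1808.01171.
\end{thebibliography}

\end{document}
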